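\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \emph{#1}}

\title{Constant Along Rays Surrogates of the $\ell_0$ Pseudonorm:\\
a Cubic Threshold for Spurious Local Minimizers\\
in the Planted Model with Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

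\begin{abstract}
Ratios of norms and, more generally, Capra-convex functions are surrogates of
the $\ell_0$ pseudonorm that share its invariance along rays. We ask when
\emph{some} such surrogate turns the search for a sparse vector in a subspace
into a problem without spurious local minimizers. We work in the planted model:
a subspace of~$\RR^d$ is spanned by $n-1$ Gaussian vectors and by a
vector~$\xi$ whose entries are independent, with a fixed bounded symmetric law.
If $n\le d\le n^3/(\log n)^8$, we prove that every real-valued lower
semicontinuous function that is constant along rays, and does not depend on the
subspace, has with high probability a local minimizer not collinear to~$\xi$,
and nearly orthogonal to~$\xi$ when $n=o(d)$. Conversely, if $d/n^3\to\infty$
and the expected proportion of nonzero entries is below $1/3$, then with high
probability all the local minimizers of one explicit ratio of two norms are
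close to the line of~$\xi$. Up to logarithms, the threshold is thus $d=n^3$,
whereas spectral methods find sufficiently sparse vectors from $d=n^2$ on.
We also show that, at any sparsity level, every ratio of two norms has spurious
local minimizers in Gaussian compressed sensing with $o(d)$ measurements, for
most choices of the support and signs of the signal.
\end{abstract}

\section{Introduction}

The \emph{$\ell_0$ pseudonorm} of a vector of~$\RR^d$ is the size of its
support. It is invariant under scaling, and the basic problem with the same
invariance is to find the sparsest nonzero vector in a subspace. This problem
underlies dictionary learning \cite{SWW}. In practice, $\ell_0$ is replaced by
a continuous function on the sphere, such as $\ell_1/\ell_2$ or
$\ell_2/\ell_4$, to which a descent method is applied. The survey \cite{survey}
describes this approach, and \cite{RWDL} its use in compressed sensing.

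Chancelier and De Lara \cite{CDL} have built a family of conjugacies around this
invariance, called Capra (constant along primal rays), with one conjugacy for
each source norm. They obtain many lower bounds for $\ell_0$, in the form of
Capra-biconjugates and of ratios of two norms with an arbitrary denominator.
Each is a convex function composed with a normalization, and their paper ends
by asking whether this structure can lead to algorithms. A standard test of a
nonconvex formulation is the absence of spurious local minimizers \cite{SQW},
that is, of local minimizers far from the solution. As the source norm is free,
examining surrogates one at a time cannot settle the matter. The question is
whether \emph{any} function that is constant along rays passes the test.

We answer it, up to logarithms, in the planted model with linear sparsity. The
subspace $V\subset\RR^d$ is spanned by $n-1$ Gaussian vectors and by a
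vector~$\xi$ with independent entries, drawn from a fixed bounded symmetric law.
A surrogate is any real-valued lower semicontinuous function that is constant
along rays. It may depend on $n$, on $d$ and on the law, but not on~$V$. The
following statements hold with probability tending to one as $n\to\infty$.
\begin{itemize}
\item If $n\le d\le n^3/(\log n)^8$, any given surrogate has a local minimizer
  on~$V$ that is not collinear to~$\xi$, and that is nearly orthogonal to~$\xi$
  when $n=o(d)$ (Theorem~\ref{th:below}).
\item If $d/n^3\to\infty$, and if the entries of~$\xi$ are nonzero with
  probability less than $1/3$, all the local minimizers on~$V$ of
  \[
    x\mapsto\frac{\norm{x}_2}{\norm{x}_4+K_0\,d^{-3/4}\,|x_1+\dots+x_d|}
  \]
  make an angle $O(\sqrt{n/d})$ with the line of~$\xi$, for a suitable
  constant~$K_0$ (Theorem~\ref{th:above}).
\end{itemize}

The planted model has been studied with linear programming \cite{SWW,DH}, sums
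of squares \cite{BKS} and spectral methods \cite{HSSS,MW}. For a small constant
proportion of nonzero entries, the last two families of methods find~$\xi$ in
polynomial time when $d$ exceeds $n^2$ by at most logarithmic factors. Hence,
for $d=n^\alpha$ with $2<\alpha<3$, the problem is tractable although no
surrogate is free of spurious local minimizers. For surrogates, \cite{QSW}
proves that a nonconvex $\ell_1$ method with data-dependent initializations
succeeds when $d\gtrsim n^4\log n$, for a planted vector with nonnegative
entries. The exponent~$3$ has appeared before, for particular objectives and
dynamics. It governs online stochastic gradient descent on losses with
information exponent~$4$ \cite{BGJ}, and it agrees with the ``geometric rule''
observed for Markov chains in sparse tensor models \cite{CSZ}. Obstructions in
the landscape are known for sparsity-constrained least squares \cite{GZ}, for
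least squares with coordinate-separable penalties \cite{ZWJ}, and for some
nonsmooth empirical risks \cite{WDJ}. We do not know of an earlier obstruction,
for the sparsest vector problem, that covers all surrogates.

Here is the idea. The span~$W$ of the Gaussian vectors is independent of~$\xi$,
and it is also a random hyperplane of~$V$. In the absence of spurious local
minimizers, $W$ cuts a low sublevel set so often that the minimizer of the
surrogate on~$W$ has correlation~$\mu$ with~$\xi$ with probability roughly
$e^{-(d-n)\mu^2/2}$. For a vector of~$W$ without large coordinates, this
probability is at most roughly $e^{-d\mu^2/2+O(\mu^4\sqrt{dn})}$. When
$d\ll n^3$, the two estimates conflict for $\mu^2$ slightly above $1/n$. Vectors
with large coordinates escape the second estimate. We deal with them by using
their largest coordinate to tilt the hyperplane.

Sect.~\ref{sec:model} defines the surrogates and the model.
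Sect.~\ref{sec:sections} studies hyperplane sections of sublevel sets, and
derives a first obstruction, valid at every sparsity level.
Sect.~\ref{sec:below} proves the obstruction below the cubic threshold, and
Sect.~\ref{sec:above} analyzes the above ratio of norms.
Appendix~\ref{app} states the probabilistic inequalities that we use.

\section{Surrogates and the planted subspace}
\label{sec:model}

We write $\norm{\cdot}$ for the Euclidean norm and for the operator norm, and
$(e_l)$ for the canonical basis. For a subspace~$V$, $P_V$ is the orthogonal
projection onto~$V$, and $\Sph_V$ is the Euclidean unit sphere of~$V$. Local
minimizers are not required to be strict.

\paragraph{Surrogates.}

\begin{definition}
A \emph{surrogate} is a (deterministic) lower semicontinuous function
$R:\RR^d\setminus\{0\}\to\RR$ such that $R(tx)=R(x)$ for all $t>0$ and $x\ne0$.
\end{definition}

The $\ell_0$ pseudonorm and all ratios of two norms are surrogates. So is every
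real-valued Capra-convex function, whatever the source norm, being a closed
convex function composed with a normalization \cite[\S4.1]{CDL}.

\paragraph{The planted subspace.}

Let $2\le n\le d$. Let $G$ be a $d\times(n-1)$ matrix with independent standard
Gaussian entries, and let $\xi\in\RR^d$ be a random vector independent of~$G$.
We put
\[
  M=[\,G\ \ \xi\,],\qquad W=\operatorname{range}G,\qquad
  V=\operatorname{range}M,\qquad u=\xi/\norm{\xi},\qquad E=V\cap u^\perp .
\]
In Sects.~\ref{sec:below} and~\ref{sec:above}, we make the following assumption.

\begin{assumption}
\label{as}
The entries of~$\xi$ are independent, with a common law that does not depend on
$(n,d)$, is symmetric, has variance~$1$ and is supported in an
interval $[-B,B]$.
\end{assumption}

The event $\xi=0$ then has exponentially small probability, and we count it
among the failures. We put $\kappa=\EE\,\xi_1^4-3$. If $\rho=\PP(\xi_1\ne0)$,
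the Cauchy--Schwarz inequality gives $\kappa\ge1/\rho-3$, so that $\kappa>0$
when $\rho<1/3$.

\paragraph{The slope of the hyperplane~$W$.}

Almost surely on $\{\xi\ne0\}$, there is a unique $b\in E$, the \emph{slope}
of~$W$, such that
\begin{equation}
  W=\{x\in V \mid \scal{u-b}{x}=0\}.
  \label{eq:slope}
\end{equation}

\begin{lemma}
\label{le:slope}
Given $(V,\xi)$, the slope~$b$ has the law of $g/\chi$, where $g$ is a standard
Gaussian vector of~$E$, and $\chi^2$ is an independent chi-square variable with
$d-n+1$ degrees of freedom.
\end{lemma}

\begin{proof}
Given~$\xi$, the subspace~$W$ is uniformly distributed. By~\eqref{eq:slope},
$P_{W^\perp}u=(u-b)/(1+\norm{b}^2)$. Hence
$\norm{b}^2=\norm{P_Wu}^2/\norm{P_{W^\perp}u}^2$, which has the law of a ratio
of independent chi-square variables with $n-1$ and $d-n+1$ degrees of freedom.
The law of $(E,b)$ is invariant under the orthogonal maps that fix~$u$. These
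act transitively on the pairs $(E,b/\norm{b})$, which gives the result.
\end{proof}

\section{Hyperplane sections of sublevel sets}
\label{sec:sections}

For $0<q<1$, we define the \emph{band}
$\mathcal{B}_q=\{x\in\Sph_V \mid |\scal{u}{x}|\le q\}$.

\begin{lemma}
\label{le:topology}
Let $0<q<q'<1$, and let $R$ be a surrogate none of whose local minimizers
on~$\Sph_V$ lies in~$\mathcal{B}_{q'}$. Let $p$ minimize~$R$
on~$\mathcal{B}_q$, and put $\mathcal{S}=\{x\in\Sph_V \mid R(x)\le R(p)\}$.
\begin{enumerate}
\item We have $|\scal{u}{x}|\ge q$ for all $x\in\mathcal{S}$. In particular,
  $|\scal{u}{p}|=q$.
\item If $\mathcal{K}\subset\mathcal{B}_{q'}$ is a compact neighborhood of~$p$
  in~$\Sph_V$, some connected subset of $\mathcal{S}\cap\mathcal{K}$
  contains~$p$ and a point of the boundary $\partial\mathcal{K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point $x\in\mathcal{S}$ with $|\scal{u}{x}|<q$ would be a local minimizer,
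whence the first item. Suppose that the component of~$p$ in the compact set
$\mathcal{S}\cap\mathcal{K}$ misses $\partial\mathcal{K}$. In a compact metric
space, the component of a point is the intersection of its closed and open
neighborhoods. So $p$ belongs to a set~$U$, closed and open in
$\mathcal{S}\cap\mathcal{K}$, that misses $\partial\mathcal{K}$. Let $x$
minimize~$R$ on~$U$. Every point of~$\Sph_V$ close enough to~$x$ is either
in~$U$ or outside~$\mathcal{S}$. Thus $x$ is a local minimizer, a contradiction.
\end{proof}

The next result shows the method in its simplest form. It applies even when
$\xi$ has a single nonzero entry.

\begin{proposition}
\label{pr:any}
Suppose that $\xi\ne0$ almost surely, that $\EE[uu^\top]=I/d$, and that
$m=d-n+1\ge3$. For any surrogate~$R$, with probability at least $1-11(m+1)/d$,
there is a local minimizer~$x$ of~$R$ on~$\Sph_V$ with
$|\scal{u}{x}|\le5/\sqrt{m+25}$.
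\end{proposition}

\begin{proof}
Let $q=1/\sqrt{m+1}$ and $q'=5/\sqrt{m+25}$. Let $\hat x$ be a minimizer of~$R$
on~$\Sph_W$, chosen as a measurable function of~$W$.\footnote{Here and below,
measurable choices of minimizers exist by \cite[Theorem~14.37]{RW}.}
As $\hat x$ is independent of~$u$, Markov's inequality gives
$\PP(|\scal{u}{\hat x}|\ge q)\le(m+1)/d$.

Fix $(V,\xi)$ such that no local minimizer lies in~$\mathcal{B}_{q'}$. By
Lemma~\ref{le:topology} with $\mathcal{K}=\mathcal{B}_{q'}$, a connected subset
of~$\mathcal{S}$ joins $p$ to a point~$p'$ with $|\scal{u}{p'}|=q'$. The sign of
$\scal{u}{\cdot}$ is constant on this subset, say positive. Then $W$
meets~$\mathcal{S}$ as soon as $\scal{b}{p}\ge q$ and $\scal{b}{p'}\le q'$. By
Lemma~\ref{le:slope}, this has conditional probability at least
$\PP(t_m\ge1)-\PP(t_m>5)$, where $t_m$ is a Student variable with $m$ degrees of
freedom. The Gaussian tail function is convex on~$\RR_+$, so Jensen's inequality
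gives $\PP(t_m\ge1)\ge0.158$. As $\EE\,t_m^2\le3$, we have $\PP(t_m>5)\le0.06$.
The difference exceeds $1/11$. When $W$ meets~$\mathcal{S}$, we have
$\hat x\in\mathcal{S}$, hence $|\scal{u}{\hat x}|\ge q$. Such pairs $(V,\xi)$
therefore have probability at most $11(m+1)/d$.
\end{proof}

\begin{corollary}
\label{co:cs}
Let $A$ be an $m\times d$ standard Gaussian matrix, with $3\le m<d$. Let $\xi$
be an independent, uniformly random signed permutation of a fixed nonzero
vector. Let $R$ be an even surrogate, for instance a ratio of two norms. With
probability at least $1-11(m+1)/d$, the function~$R$ has a local minimizer~$x$
on $\{x \mid Ax=A\xi\}$ with $|\scal{u}{x}|\le5\norm{x}/\sqrt{m+25}$.
\end{corollary}

\begin{proof}
We apply Proposition~\ref{pr:any} to the uniformly distributed subspace
$W=\ker A$. Given $(V,\xi)$, the local minimizer that it provides is almost
surely outside~$W$, because $b$ has a density. The feasible set $\xi+W$ is an
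affine chart for the lines of~$V$ that are not in~$W$, and $R$ is constant on
each of these lines.
\end{proof}

For comparison, the $\ell_1$ norm is convex and recovers a $k$-sparse vector
from $2k\log(d/k)+O(k)$ such measurements \cite{CRPW}.

\section{Spurious local minimizers below the cubic threshold}
\label{sec:below}

\begin{theorem}
\label{th:below}
Under Assumption~\ref{as}, there are constants $C$ and $n_0$, depending only on
the law of~$\xi_1$, with the following property. Let $n\ge n_0$ and
$n\le d\le n^3/(\log n)^8$. For any surrogate~$R$, with probability at least
$1-1/n$, there is a local minimizer $x\ne\pm u$ of~$R$ on~$\Sph_V$ such that
\[
  |\scal{u}{x}|\le C\Big(\sqrt{\tfrac{\log n}{n}}+\sqrt{\tfrac nd}\,\Big).
\]
\end{theorem}

In \S\ref{ss:typical}--\S\ref{ss:critical}, we take $n$ large and
\begin{equation}
  d=\lfloor n^3/(\log n)^8\rfloor .
  \label{eq:d}
\end{equation}
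Smaller values of~$d$ are deduced in \S\ref{ss:padding}. The constants
$c,C,C_1$ depend only on the law of~$\xi_1$. We write $\tO(a)$ for a quantity
bounded by $a$ times a power of $\log n$. The symbols $O$, $\tO$ and $o$ refer
to $n\to\infty$ and are uniform in~$R$ and in all random objects. They may
depend on the fixed constants $L$ and $K$ introduced below.

\subsection{Typical subspaces}
\label{ss:typical}

We put $H=\log n$, $\bar t=\max(-H,\min(t,H))$ and $\He(t)=t^4-6t^2+3$.

\begin{lemma}
\label{le:typical}
With probability at least $1-n^{-2}$, the pair $(V,\xi)$ is \emph{typical}, in
the sense that it has the three following properties.
\begin{itemize}
\item[(T1)] $\big|\norm{\xi}-\sqrt d\big|\le C\sqrt{\log n}$, and
  $\big|d\,(P_V)_{il}-n\mathbf{1}_{i=l}\big|\le C\sqrt{n\log n}$ for all $i,l$.
\item[(T2)] For all $x\in\Sph_V$, we have
  $\sum_l d\,x_l^2\,\mathbf{1}\{\sqrt d\,|x_l|>H/4\}\le Cn$.
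\item[(T3)] For all $h\in V$ with $\big|\norm{h}^2/d-1\big|\le n^{-1/2}$ and
  $|\scal{u}{h}|\le n^{-1/4}\sqrt d$, we have
  $\big|\sum_l\He(\bar h_l)\big|\le C\sqrt{dn\log n}$ and
  $\sum_l\bar h_l^6\le Cd$.
\end{itemize}
\end{lemma}

\begin{proof}
The rows $M_l$ of~$M$ are independent, centered, isotropic and sub-Gaussian.
Each event below fails with probability at most $n^{-3}$.
By~\eqref{eq:matrix}, $\norm{M^\top M/d-I}\le C\sqrt{n/d}$.

\step{(T1).} By~\eqref{eq:weibull} and a union bound,
$|\norm{\xi}^2-d|\le C\sqrt{d\log n}$ and
$|\scal{M_i}{M_l}-n\mathbf{1}_{i=l}|\le C\sqrt{n\log n}$ for all $i,l$. The
number $d\,(P_V)_{il}=M_i^\top(M^\top M/d)^{-1}M_l$ differs from
$\scal{M_i}{M_l}$ by $O(n\sqrt{n/d})=\tO(1)$.

\step{(T2).} Let $k=\lfloor n/\log n\rfloor$. There are at most $e^{3n}$ sets of
$k$ rows. By~\eqref{eq:matrix}, each of them forms a matrix of norm at most
$C\sqrt n$. So any $k$ coordinates of $\sqrt d\,x$ have a sum of squares at most
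$Cn$. As $kH^2/n\to\infty$, fewer than $k$ coordinates exceed $H/4$ in absolute
value.

\step{(T3).} Such a vector is $h=M\theta$, with $\norm{\theta}^2=1+O(n^{-1/2})$
and $\theta_n=O(n^{-1/4})$. For a fixed~$\theta$ of this kind,
\[
  \EE\,\He(\scal{M_l}{\theta})=3(\norm{\theta}^2-1)^2+\kappa\theta_n^4=O(1/n),
\]
and $d/n\le\sqrt{dn}$. Truncation at~$H$ changes the expectations by
$O(e^{-cH^2})$. By~\eqref{eq:bernstein} with $t=Cn\log n$, both sums in (T3) are
within $C(\sqrt{dn\log n}+H^6n\log n)\le 2C\sqrt{dn\log n}$ of their
expectations, for all $\theta$ in an $n^{-10}$-net of these vectors. Both sums
are $O(H^5d)$-Lipschitz in~$\theta$, which extends the bounds beyond the net.
\end{proof}

\subsection{A likelihood ratio}
\label{ss:ratio}

For $0<\mu<1$, we put $\Lambda_\mu(t)=\EE\exp(\mu\xi_1t-\mu^2\xi_1^2/2)$. We
define $\phi_\mu$ by
\begin{equation}
  \log\Lambda_\mu(t)=-\tfrac12\log(1+\mu^2)+\frac{\mu^2t^2}{2(1+\mu^2)}
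  +\phi_\mu(t),
  \label{eq:phi}
\end{equation}
so that $\phi_\mu$ would vanish if $\xi_1$ were Gaussian. The quantity
$\phi_\mu(t)$ is a smooth function of $(\mu t,\mu)$, even in each of these two
variables. Taylor's formula gives
\begin{equation}
  \Big|\phi_\mu(t)-\frac{\kappa\mu^4}{24}\He(t)\Big|\le C\mu^6(1+t^6)
  \qquad\text{if }\mu|t|\le1 .
  \label{eq:taylor}
\end{equation}
Together with $\Lambda_\mu(t)\le\cosh(B\mu t)$, this implies
\begin{equation}
  \phi_\mu(t)\le C\min(\mu^2t^2,\mu^4t^4)\qquad\text{if }|t|\ge1 .
  \label{eq:large}
\end{equation}
For a unit vector $v\in\RR^d$ and an index~$i$, we define
\begin{equation}
  T(v,i,\mu)=\prod_{l\ne i}
  \frac{\exp(\mu\xi_lh_l-\mu^2\xi_l^2/2)}{\Lambda_\mu(h_l)},
  \qquad\text{where } h=\sqrt{d(1+\mu^2)}\;v .
  \label{eq:T}
\end{equation}
If $v$ is a function of~$W$, then $\EE\,T(v,i,\mu)=1$, since $\xi$ is
independent of~$W$.

\begin{lemma}
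\label{le:ratio}
Fix $L>0$. Let $(V,\xi)$ be typical, let $0<\mu\le L(\log n)/\sqrt n$, and let
$v\in\Sph_V$ satisfy $\mu/\sqrt{1+\mu^2}\le\scal{u}{v}\le n^{-1/3}$. With $h$ as
in~\eqref{eq:T}, put
\[
  \beta=\mu h_i,\qquad
  D=\sum_{l\ne i,\ |h_l|>H}\min(\mu^2h_l^2,\mu^4h_l^4).
\]
Then
\begin{equation}
  \log T(v,i,\mu)\ge\frac d2\log(1+\mu^2)-\xi_i\beta+\frac{\beta^2}2-CD
  -o(\log n).
  \label{eq:ratio}
\end{equation}
\end{lemma}

\begin{proof}
We first sum over all indices. By the lower bound on $\scal{u}{v}$ and by (T1),
\[
  \sum_l\Big(\mu\xi_lh_l-\frac{\mu^2\xi_l^2}2\Big)
  \ge\mu^2\sqrt d\,\norm{\xi}-\frac{\mu^2\norm{\xi}^2}2
  =\frac{\mu^2}2\Big(d-(\norm{\xi}-\sqrt d)^2\Big)=\frac{\mu^2d}2-o(1).
\]
The first two terms of~\eqref{eq:phi}, taken at $t=h_l$, sum to
$-\frac d2\log(1+\mu^2)+\mu^2d/2$. By (T1), $|h_i|\le C\sqrt n$, so that
$\beta=\tO(1)$. Removing the index~$i$ from both sums thus gives
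\[
  \log T\ge\frac d2\log(1+\mu^2)-\xi_i\beta+\frac{\beta^2}2
  -\sum_{l\ne i}\phi_\mu(h_l)-o(1).
\]
By~\eqref{eq:taylor}, (T3) and~\eqref{eq:d},
\[
  \sum_l\phi_\mu(\bar h_l)\le C\mu^4\sqrt{dn\log n}+C\mu^6d=O(\sqrt{\log n}).
\]
Each term $\phi_\mu(\bar h_l)$ is $\tO(n^{-2})$. By (T2), at most $Cn$ indices
have $h_l\ne\bar h_l$. Hence~\eqref{eq:large} gives
$\sum_{l\ne i}\phi_\mu(h_l)\le CD+o(\log n)$.
\end{proof}

\subsection{The critical dimension}
\label{ss:critical}

\begin{proposition}
\label{pr:critical}
Let $d$ be given by~\eqref{eq:d}, with $n$ large. For any surrogate~$R$, with
probability at least $1-2n^{-2}$, there is a local minimizer~$x$ of~$R$
on~$\Sph_V$ with $|\scal{u}{x}|\le C\sqrt{(\log n)/n}$.
\end{proposition}

\begin{proof}
For a constant~$K$ to be chosen at the end, we put
\[
  z=\sqrt{K\log n},\qquad \mu_0=z/\sqrt n,\qquad
  q=\mu_0/\sqrt{1+\mu_0^2},\qquad r=n^{-20}.
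\]

\step{Step 1: a statistic with a small expectation.}
Consider the tuples $(i,\tau,\alpha_1,\alpha_2,\mu)$, where $i$ is an index and
the four other entries are integer multiples of~$r$, with $|\tau|\le1$,
$|\alpha_1|,|\alpha_2|\le n$ and $0<\mu<1$. There are at most $n^{100}$ of them.
For each $(i,\tau)$, let $\hat x$ be a minimizer of~$R$ on
\begin{equation}
  \{x\in\Sph_W \mid |x_i-\tau|\le2r,\ \norm{x}_\infty\le|\tau|+2r\},
  \label{eq:feasible}
\end{equation}
chosen as a measurable function of~$W$. Let $v$ be the vector
$\alpha_1\hat x+\alpha_2P_We_i$ divided by its norm. Let $\Sigma$ be the sum of
$T(v,i,\mu)$ over all the tuples for which $v$ is defined. Then
$\EE\,\Sigma\le n^{100}$.

We now fix a typical pair $(V,\xi)$ such that no local minimizer lies
in~$\mathcal{B}_{2q}$. We will prove that
\begin{equation}
  \EE[\Sigma\mid V,\xi]\ge n^{103}.
  \label{eq:goal}
\end{equation}
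Such pairs then have probability at most $n^{-3}$, and the proposition follows
from Lemma~\ref{le:typical}.

\step{Step 2: choice of a slope.}
Let $p$ and $\mathcal{S}$ be as in Lemma~\ref{le:topology}, and let $i$ be such
that $|p_i|=\norm{p}_\infty$. As $\Sigma$ is unchanged when $\xi$ is replaced
by~$-\xi$, we may assume that $\scal{u}{p}=q$. Reflecting the $i$th coordinate
throughout if needed, we may also assume that $p_i>0$. We put
\[
  f=\frac{P_Ep}{\norm{P_Ep}},\qquad y_0=P_Ee_i,\qquad
  \gamma=\frac{\scal{f}{y_0}}{\norm{y_0}}\in[-1,1].
\]
We have $\norm{y_0}^2=(P_V)_{ii}-u_i^2$ and $p_i=\scal{p}{y_0}+qu_i$. So (T1)
gives
\begin{equation}
  \norm{y_0}^2=\frac nd\big(1+\tO(n^{-1/2})\big),\qquad
  p_i\sqrt{d/n}=\gamma+\tO(n^{-1/2}).
  \label{eq:gamma}
\end{equation}
Let $\delta\in(0,1/4]$ be a small constant, depending only on the law
of~$\xi_1$. We distinguish two cases, and define $(a_1,a_2)$ accordingly:
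\[
  \begin{array}{lll}
  \text{\emph{flat case}, }\gamma\le\delta/z: & a_1=z, & a_2=0;\\[1mm]
  \text{\emph{spiky case}, }\gamma>\delta/z: & a_1=\delta z, &
  a_2=(1-\delta)z/\gamma .
  \end{array}
\]
In both cases, $a_1+\gamma a_2=z$ and $a_2=O(\log n)$. We put
\[
  b_0=\frac1{\sqrt n}\Big(a_1f+a_2\frac{y_0}{\norm{y_0}}\Big),\qquad
  s=\norm{b_0}.
\]
Then $\scal{u-b_0}{p}=0$, $\mu_0\le s=O((\log n)/\sqrt n)$ and
\begin{equation}
  ns^2=a_1^2+2\gamma a_1a_2+a_2^2 .
  \label{eq:s}
\end{equation}

\step{Step 3: hyperplanes that meet the sublevel set near~$p$.}
By Lemma~\ref{le:topology}, there is a connected set
$\mathcal{C}\subset\mathcal{S}$, within distance~$r$ of~$p$, that contains $p$
and a point~$p'$ with $\norm{p'-p}=r$. Let $\Pi\subset E$ be a three-dimensional
subspace containing $P_Ep$, $P_Ep'$ and~$y_0$.

The vectors $p''=(p+p')/2$ and $p'-p$ are orthogonal. We remove from $u-b_0$ its
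component along~$p''$, which has norm at most~$r$. We then add $\pm(p'-p)$, with
the sign of $\scal{u-b_0}{p'-p}$. The result is a vector
$\nu\in\RR u+\Pi$ with $\norm{\nu-(u-b_0)}\le2r$. The numbers $\scal{\nu}{p}$
and $\scal{\nu}{p'}$ are opposite, with absolute value at least $r^2/2$. We
write $\nu/\scal{\nu}{u}=u-b_1$, and we let $\mathcal{D}$ be the ball of~$\Pi$
with center~$b_1$ and radius $r^2/8$. Every $b'\in\mathcal{D}$ satisfies
$\norm{b'-b_0}=O(r)$, and $\scal{u-b'}{\cdot}$ takes opposite signs at $p$
and~$p'$.

We decompose the slope of~$W$ as $b=b'+\zeta$, with $b'\in\Pi$ and
$\zeta\perp\Pi$, and we consider the event
\[
  \mathcal{A}=\Big\{b'\in\mathcal{D},\quad
  \Big|\frac dn\norm{\zeta}^2-1\Big|\le n^{-1/3}\Big\}.
\]
By Lemma~\ref{le:slope}, $b'$ has the Student density
$c_{d,n}(1+\norm{b'}^2)^{-(d-n+4)/2}$, where $c_{d,n}\ge1$. Given~$b'$, the
variable $\norm{\zeta}^2/(1+\norm{b'}^2)$ is a ratio of independent chi-square
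variables with $n-4$ and $d-n+4$ degrees of freedom. For $b'\in\mathcal{D}$, the
second condition in~$\mathcal{A}$ thus holds with conditional probability at
least $1/2$. As $\mathcal{D}$ has volume $cr^6$, we obtain
\begin{equation}
  \PP(\mathcal{A}\mid V,\xi)\ge n^{-121}(1+s^2)^{-(d-n)/2}.
  \label{eq:PA}
\end{equation}

From now on, we work on~$\mathcal{A}$, and $\tau\in[0,1]$ is a multiple of~$r$
within~$r$ of~$p_i$. By connectedness, $W$ meets~$\mathcal{C}$. Every point of
$W\cap\mathcal{C}$ belongs to the set~\eqref{eq:feasible}. Therefore $\hat x$ is
defined and lies in~$\mathcal{S}$, so that
\begin{equation}
  |\scal{u}{\hat x}|\ge q,\qquad \hat x_i=p_i+O(r),\qquad
  \norm{\hat x}_\infty\le p_i+O(r).
  \label{eq:xhat}
\end{equation}
Moreover, every $x\in\Sph_W$ satisfies
$|\scal{u}{x}|\le\norm{b}=\tO(n^{-1/2})$, as needed in Lemma~\ref{le:ratio}. It
remains to exhibit one large term of~$\Sigma$ for each $W$ in~$\mathcal{A}$.

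\step{Step 4: the flat case.}
Here $s=\mu_0$. We take $\alpha_2=0$, and $\alpha_1=\pm1$ such that
$\scal{u}{v}\ge q$. We take for~$\mu$ the number $\mu_0$ rounded down to a
multiple of~$r$. By~\eqref{eq:gamma} and~\eqref{eq:xhat},
$\mu\norm{h}_\infty\le2\delta$. By (T2), $D\le4\delta^2\mu^2\cdot Cn\le
4C\delta^2z^2$. For $\delta$ small, the term $CD$ in~\eqref{eq:ratio} is thus at
most $z^2/4$. As $-\xi_i\beta+\beta^2/2\ge-B^2/2$, inequalities~\eqref{eq:ratio}
and~\eqref{eq:PA} give
\begin{equation}
  \log\EE[\Sigma\mid V,\xi]\ge\frac{ns^2}2-\frac{z^2}4-122\log n
  =\frac{z^2}4-122\log n .
  \label{eq:flat}
\end{equation}

\step{Step 5: the spiky case.}
First, $\scal{u}{\hat x}$ is positive. Indeed,
$\scal{y_0}{\hat x}=\hat x_i-u_i\scal{u}{\hat x}$, so that
$\scal{y_0}{\hat x}/\norm{y_0}=\gamma+\tO(n^{-1/2})$. As
$\norm{\zeta}=\tO(1/n)$, we get
\[
  \sqrt n\,\scal{u}{\hat x}=\sqrt n\,\scal{b}{\hat x}
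  \ge\gamma a_2-a_1-o(1)=(1-2\delta)z-o(1)>0 .
\]
By~\eqref{eq:xhat}, it follows that $\scal{u}{\hat x}\ge\scal{u}{p}$.

Let $y=P_We_i$. By~\eqref{eq:slope},
\begin{equation}
  y=P_Ve_i-\eta\,(u-b),\qquad\text{where }
  \eta=\frac{u_i-\scal{b}{y_0}}{1+\norm{b}^2}.
  \label{eq:y}
\end{equation}
We write $b_0=\alpha_1^0P_Ep+\alpha_2^0y_0$, with
$\alpha_1^0=a_1/(\sqrt n\norm{P_Ep})$ and
$\alpha_2^0=a_2/(\sqrt n\norm{y_0})=\tO(\sqrt n)$. We round these two numbers to
multiples $\alpha_1,\alpha_2$ of~$r$. Then $v=w/\norm{w}$, where
$w=\alpha_1\hat x+\alpha_2y$. We compare $w$ with
$w^*=\alpha_1^0p+\alpha_2^0y$. We have $\scal{u-b}{p}=O(r)$, hence
$\scal{p}{y}=p_i+O(r)$, whereas $\scal{\hat x}{y}=\hat x_i$. Therefore
\begin{equation}
  \norm{w}^2=\norm{w^*}^2+O(nr),\qquad w_i=w_i^*+O(r),\qquad
  \scal{u}{w}\ge\scal{u}{w^*}-O(r).
  \label{eq:compare}
\end{equation}
We now evaluate the terms of~\eqref{eq:ratio} in turn.

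\smallskip
\emph{(a) The parameter~$\mu$.} Put $\beta_0=a_2+\gamma a_1$ and
$\omega=\alpha_2^0\eta$. By (T1) and~\eqref{eq:gamma}, we have
$\sqrt d\,u_i=\xi_i+\tO(n^{-1/2})$ and
$\sqrt d\,\scal{b}{y_0}=\beta_0+\tO(n^{-1/2})$. Hence
\begin{equation}
  n\omega=a_2(\xi_i-\beta_0)+o(1).
  \label{eq:omega}
\end{equation}
By~\eqref{eq:y}, $P_Ew^*=b_0+\omega b$, and
$\scal{u}{w^*}=\scal{b}{w^*}+O(r)$. As $\zeta\perp b_0$, this gives
\[
  \norm{P_Ew^*}^2=(1+\omega)^2s^2+\omega^2\norm{\zeta}^2+O(r),\qquad
  \scal{u}{w^*}=(1+\omega)s^2+\omega\norm{\zeta}^2+O(r).
\]
Let $t=\scal{u}{w^*}/\norm{P_Ew^*}$. Since $s^2\ge1/n$, $\omega=\tO(1/n)$ and
$\norm{\zeta}^2=\tO(n^{-2})$, we have $t>0$ and
\[
  t^2=s^2+2\omega\norm{\zeta}^2+\tO(n^{-4}).
\]
We take for~$\mu$ a multiple of~$r$ in $[t-2n^{-10},t-n^{-10}]$.
By~\eqref{eq:compare}, $\scal{u}{v}\ge\mu/\sqrt{1+\mu^2}$, so that
Lemma~\ref{le:ratio} applies. As $d\norm{\zeta}^2=n(1+O(n^{-1/3}))$, we get
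\begin{equation}
  \frac d2\log(1+\mu^2)=\frac d2\log(1+s^2)+n\omega+o(1).
  \label{eq:mu}
\end{equation}

\emph{(b) The coordinate~$i$.} Both $\mu$ and $\norm{w}$ equal $s(1+\tO(1/n))$.
By (T1), $\eta$ and all the coordinates of $u-b$ are $\tO(d^{-1/2})$.
So~\eqref{eq:y} and (T1) give
\begin{equation}
  |d\,y_l-n\mathbf{1}_{l=i}|\le C\sqrt{n\log n}\qquad\text{for all }l .
  \label{eq:yl}
\end{equation}
With~\eqref{eq:gamma}, we obtain $\sqrt d\,w_i=\gamma a_1+a_2+\tO(n^{-1/2})$.
Hence $\beta=\beta_0+\tO(n^{-1/2})$.

\smallskip
\emph{(c) The other large coordinates.} We have
$h_l=\sqrt{d(1+\mu^2)}\,(\alpha_1\hat x_l+\alpha_2y_l)/\norm{w}$, and
$\sqrt n\,s\ge\max(a_1,a_2)$ by~\eqref{eq:s}. For $l\ne i$, the contribution
of~$y_l$ to~$h_l$ is $O(\sqrt{\log n})=o(H)$, by~\eqref{eq:yl}. If $l\ne i$ and
$|h_l|>H$, it follows that
\[
  |h_l|\le\frac{2a_1}{\sqrt n\,s}\,\sqrt d\,|\hat x_l|,
  \qquad\text{and in particular}\qquad \sqrt d\,|\hat x_l|>H/2 .
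\]
By (T2) applied to~$\hat x$, the term $CD$ in~\eqref{eq:ratio} is at most
$C_1a_1^2$.

\smallskip
We combine (a), (b) and (c) with \eqref{eq:ratio} and~\eqref{eq:PA}, and obtain
\[
  \log\EE[\Sigma\mid V,\xi]\ge\frac{ns^2}2+a_2(\xi_i-\beta_0)-\xi_i\beta_0
  +\frac{\beta_0^2}2-C_1a_1^2-122\log n .
\]
By~\eqref{eq:s} and the definition of~$\beta_0$, the terms in $a_2^2$ cancel,
and the first four terms sum to
\[
  \gamma a_1a_2+\frac{1+\gamma^2}2\,a_1^2-\xi_i\gamma a_1
  \ \ge\ \delta(1-\delta)z^2-B\delta z .
\]
If $\delta\le1/(4C_1+4)$, we conclude that, for large~$n$,
\begin{equation}
  \log\EE[\Sigma\mid V,\xi]\ge\frac{\delta z^2}2-122\log n .
  \label{eq:spiky}
\end{equation}

\step{Step 6: choice of~$K$.}
The conditions imposed on~$\delta$ in Steps 4 and~5 do not involve~$K$. With
$K=450/\delta$, both \eqref{eq:flat} and~\eqref{eq:spiky} imply~\eqref{eq:goal}.
\end{proof}

\subsection{Smaller dimensions}
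\label{ss:padding}

\begin{proof}[Proof of Theorem~\ref{th:below}]
Let $d'=\lfloor n^3/(\log n)^8\rfloor\ge d$. We append $d'-d$ independent rows
to~$M$, and obtain the matrix~$M'$ of a planted model in~$\RR^{d'}$. We define
$R'(x)=R(x_1,\dots,x_d)$ if $(x_1,\dots,x_d)\ne0$, and $R'(x)=\min R$ otherwise.
This is a surrogate on~$\RR^{d'}$. Almost surely on $\{\xi\ne0\}$, the
matrix~$M$ is injective, and $R'(M'\theta)=R(M\theta)$ for all $\theta\ne0$.

We apply Proposition~\ref{pr:critical} to~$R'$, and~\eqref{eq:matrix} to~$M'$.
With probability at least $1-3n^{-2}$, the function $\theta\mapsto R(M\theta)$
has a local minimizer with $\norm{\theta}=1$ and
$|\theta_n|\le C\sqrt{(\log n)/n}<1$. Then $x=M\theta/\norm{M\theta}$ is a local
minimizer of~$R$ on~$\Sph_V$, different from $\pm u$. If $n/d$ exceeds a small
constant, the bound on $|\scal{u}{x}|$ is trivial. Otherwise, \eqref{eq:matrix}
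gives $\norm{M^\top M/d-I}\le C\sqrt{n/d}\le1/2$ with probability at least
$1-2e^{-n}$. As $\xi=Me_n$, this yields
$|\scal{u}{x}|\le2(|\theta_n|+C\sqrt{n/d})$.
\end{proof}

\section{A norm ratio above the cubic threshold}
\label{sec:above}

For a constant $K_0>0$, we define
\begin{equation}
  R_\star(x)=\frac{\norm{x}_2}{\norm{x}_4+K_0\,d^{-3/4}\,|x_1+\dots+x_d|}.
  \label{eq:Rstar}
\end{equation}
This is a ratio of two norms, and $R_\star\le\ell_0^{1/4}$ by H\"older's
inequality. It is thus a norm ratio lower bound in the sense of
\cite[Sect.~5]{CDL}, and it is Capra-convex when its denominator is taken as
the source norm. The second term of the denominator leaves only one pair of
candidate minimizers in~$W$, and these will turn out to be unstable in the
direction of~$\xi$. The idea of simplifying a random landscape by a weak linear
term comes from the theory of spin glasses \cite{FLD}.

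\begin{theorem}
\label{th:above}
Suppose that Assumption~\ref{as} holds and that $\kappa>0$, which is the case
if $\PP(\xi_1\ne0)<1/3$. There are positive constants $K_0,c,C$, depending only
on the law of~$\xi_1$, such that the following holds for all $2\le n\le d$. With
probability at least $1-C(n^3/d)^{1/4}-Ce^{-cn}$, every local minimizer
of~$R_\star$ on~$\Sph_V$ is within distance $C\sqrt{n/d}$ of $u$ or of~$-u$.
\end{theorem}

\begin{proof}
We put $\varepsilon=\sqrt{n/d}$ and $\lambda=K_0\varepsilon$. The constant $C_0$
below does not depend on~$K_0$, whereas $C$ may. Once $K_0$ is fixed, we may
assume that $n^3/d$, hence~$\lambda$, is as small as we wish, since the
statement is otherwise empty.

\step{Step 1: the function in the coordinates of~$M$.}
For $k=2,4$, let $Q_k(\theta)=\frac1d\sum_l\scal{M_l}{\theta}^k$. Then
$\EE\,Q_2(\theta)=\norm{\theta}^2$ and
$\EE\,Q_4(\theta)=3\norm{\theta}^4+\kappa\theta_n^4$. By polarization, the
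supremum on the unit sphere of a form of degree at most~$4$ is at most twice
its maximum on a suitable net with $e^{O(n)}$ points. This supremum also
controls the derivatives of the form on bounded sets. By~\eqref{eq:weibull}, with
$t$ a large multiple of~$n$, we get with probability at least $1-Ce^{-cn}$
\[
  \sup_{\norm{\theta}=1}|Q_k(\theta)-\EE\,Q_k(\theta)|
  =O\big(\sqrt{n/d}+n^2/d\big)=O(\varepsilon),\qquad k=2,4 .
\]
Let $w=(nd)^{-1/2}\sum_lM_l=(w',w_n)\in\RR^{n-1}\times\RR$. With probability at
least $1-Ce^{-cn}$, we also have $\norm{w'}\ge1/2$ and $\norm{w}\le2$. We work
on these events, and we put
\[
  F(\theta)=\frac{Q_4(\theta)^{1/4}+\lambda\scal{w}{\theta}}{Q_2(\theta)^{1/2}}
  =\Big(3+\kappa\frac{\theta_n^4}{\norm{\theta}^4}\Big)^{1/4}
  +\lambda\frac{\scal{w}{\theta}}{\norm{\theta}}+\mathcal{E}(\theta).
\]
The remainder~$\mathcal{E}$ is constant along rays. Its derivatives of order at
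most~$2$ are bounded by $C_0\varepsilon$ on $\{1/2\le\norm{\theta}\le2\}$. We
fix $K_0=\max(8,16C_0)$.

We have $d^{1/4}/R_\star(M\theta)=\max(F(\theta),F(-\theta))$. Up to its sign, a
local minimizer of~$R_\star$ thus corresponds to a unit vector~$\theta$ that is
a local maximizer of~$F$ and satisfies $\scal{w}{\theta}\ge0$.

\step{Step 2: local maximizers are near the poles or near the equator.}
We write $\theta=(\sigma\cos\alpha,\sin\alpha)$, with $\sigma$ a unit vector
of~$\RR^{n-1}$ and $|\alpha|\le\pi/2$. We put
$\psi(\alpha)=(3+\kappa\sin^4\alpha)^{1/4}$. The optimality conditions
in~$\alpha$ give $|\psi'(\alpha)|\le C\lambda$ and $\psi''(\alpha)\le C\lambda$.
By the first one, either $\cos\alpha\le C\lambda$ or
$|\alpha|\le C\lambda^{1/3}$. In the former case, $M\theta/\norm{M\theta}$ is
within $C\varepsilon$ of $\pm u$, as claimed. In the latter case, as
$\kappa>0$, we have $\psi''(\alpha)\ge c\alpha^2$, hence
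$|\alpha|\le C\sqrt\lambda$. It remains to show that such an \emph{equatorial}
maximizer is unlikely to exist.

\step{Step 3: an equatorial maximizer forces one derivative to be small.}
Let $f(\sigma,t)=F((\sigma,t))$, for $\norm{\sigma}=1$ and
$|t|\le C\sqrt\lambda$. On this domain, all the second derivatives of~$f$ are
bounded by $C\lambda$. The function $f(\cdot,0)$ depends only on~$G$. Let
$\sigma_*$ be one of its global maximizers, chosen as a measurable function
of~$G$.

Suppose that $(\sigma,t)$, with $t=\tan\alpha$, is an equatorial maximizer. As
the gradient of~$f$ vanishes there, the spherical gradient of $f(\cdot,0)$
at~$\sigma$ has norm at most $C\lambda|t|$. Hence
\[
  \lambda\norm{w'-\scal{w'}{\sigma}\sigma}\le C_0\varepsilon+C\lambda|t|
  \le\lambda/8 .
\]
Since $\scal{w'}{\sigma}\ge-2|t|$, the point~$\sigma$ lies in the spherical cap
with center $w'/\norm{w'}$ and angular radius $\arcsin(1/4)$. So
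does~$\sigma_*$, because it is a critical point of $f(\cdot,0)$, and because
$f(\sigma_*,0)\ge f(-\sigma_*,0)$ implies $\scal{w'}{\sigma_*}\ge0$. This cap is
geodesically convex. On it, the spherical Hessian of $f(\cdot,0)$ is at most
$-0.48\lambda+C_0\varepsilon\le-\lambda/4$. Strong concavity gives
$\norm{\sigma-\sigma_*}\le C|t|$. As $\partial_tf(\sigma,t)=0$, we obtain
\begin{equation}
  |\partial_tf(\sigma_*,0)|\le C\lambda|t|\le C\lambda^{3/2}.
  \label{eq:small}
\end{equation}

\step{Step 4: this derivative is rarely small.}
Let $h=G\sigma_*$ and $N_k=Q_k((\sigma_*,0))^{1/k}$. Differentiation gives
\[
  \partial_tf(\sigma_*,0)=\frac1{dN_2}\sum_{l=1}^d
  \Big(K_0+\frac{h_l^3}{N_4^3}-f(\sigma_*,0)\frac{h_l}{N_2}\Big)\xi_l .
\]
This is a linear form in~$\xi$ whose coefficients depend only on~$G$. By
Step~1, the numbers $N_2$, $N_4$ and $f(\sigma_*,0)$ are close to $1$, $3^{1/4}$
and $3^{1/4}$ respectively. At least half of the indices thus satisfy
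$|h_l|\le2$. For these, the expression in parentheses is at least $K_0-7\ge1$.
Hence at least $d/2$ coefficients exceed $1/(2d)$, a property of~$G$ alone.
Given such a~$G$, inequality~\eqref{eq:rogozin} shows that~\eqref{eq:small} has
probability at most
\[
  C\big(\lambda^{3/2}\sqrt d+d^{-1/2}\big)\le C'(n^3/d)^{1/4}. \qedhere
\]
\end{proof}

\begin{table}[htbp]
\centering
\begin{tabular}{||l|l|l||}
\hline\hline
planted vector & dimensions & with probability tending to one\\
\hline\hline
$\EE[uu^\top]=I/d$, & $2\le d-n=o(d)$ & any given surrogate has a spurious\\
any sparsity & & local minimizer (Proposition~\ref{pr:any})\\
\hline
Assumption~\ref{as} & $n\le d\le n^3/(\log n)^8$ & any given surrogate has a spurious\\
 & & local minimizer (Theorem~\ref{th:below})\\
\hline
Assumption~\ref{as}, & $d/n^3\to\infty$ & all local minimizers of $R_\star$\\
$\kappa>0$ & & are close to $\pm u$ (Theorem~\ref{th:above})\\
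\hline\hline
\end{tabular}
\caption{Local minimizers of surrogates on the planted subspace, as
$n\to\infty$.}
\label{tab}
\end{table}

\section{Conclusion}

Table~\ref{tab} collects the results. In the planted model with linear sparsity
(and $\kappa>0$), a function that is constant along rays can be free of spurious
local minimizers if and only if $d$ exceeds $n^3$, up to logarithmic factors.
Above this threshold, a ratio of two norms suffices. Below it, no choice of
source norm helps. In particular, if a surrogate had enough hidden convexity
for all its local minimizers on~$V$ to be global, then with high probability
one of its global minimizers would differ from $\pm u$.

Theorem~\ref{th:below} concerns landscapes, not running times. It does not
exclude descent methods with a data-dependent initialization, nor objective
functions built from the subspace. Two questions remain open. The first is
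whether the factor $(\log n)^8$ can be removed. The second is the location of
the threshold when the proportion of nonzero entries tends to zero, a regime in
which we have proved only Proposition~\ref{pr:any} and Corollary~\ref{co:cs}.

\appendix

\section{Background on concentration inequalities}
\label{app}

\paragraph{Random matrices.}
Let $X$ be a $k\times n$ matrix with independent, centered and isotropic rows,
whose sub-Gaussian norms are at most~$a$. For $t\ge0$, put
$\Delta=(\sqrt n+t)/\sqrt k$. With probability at least $1-2e^{-t^2}$, we have
\cite[Theorem~4.6.1]{Vershynin}
\begin{equation}
  \norm{X^\top X/k-I}\le C(a)\max(\Delta,\Delta^2).
  \label{eq:matrix}
\end{equation}

\paragraph{Sums of independent variables.}
Let $X_1,\dots,X_k$ be independent and centered, and let $t\ge1$. If
$|X_l|\le a$ and $\sum_l\EE X_l^2\le v$, Bernstein's inequality
\cite[\S2.8]{BLM} gives
\begin{equation}
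  \PP\Big(\Big|\sum_lX_l\Big|>\sqrt{2vt}+at\Big)\le2e^{-t}.
  \label{eq:bernstein}
\end{equation}
If $\EE\exp(|X_l/a|^\alpha)\le2$ with $\alpha\in\{1/2,1\}$, then
\cite[Theorem~3.1]{KC} gives, with a universal constant~$C$,
\begin{equation}
  \PP\Big(\Big|\sum_lX_l\Big|>Ca\big(\sqrt{kt}+t^{1/\alpha}\big)\Big)\le2e^{-t}.
  \label{eq:weibull}
\end{equation}

\paragraph{Anti-concentration.}
Under Assumption~\ref{as}, suppose that at least $k\ge1$ of the real numbers
$c_1,\dots,c_d$ satisfy $|c_l|\ge a>0$. The Kolmogorov--Rogozin inequality
\cite{Esseen} gives, for all $t\ge0$,
\begin{equation}
  \PP\Big(\Big|\sum_lc_l\xi_l\Big|\le t\Big)\le\frac{C\,(1+t/a)}{\sqrt k},
  \label{eq:rogozin}
\end{equation}
where $C$ depends only on the law of~$\xi_1$.

\end{document}
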